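# Tight Asymptotic Rates for SVRG with Inner-Loop Online Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies OSGM-SVRG, the variance-reduced method of Zhang, Gao, Ye and Udell [1], when its stepsize is learned at every inner iteration, a case they left open. We use unbiased one-step feedback normalized at the snapshot, stepsizes at most $1/(16L)$, and vanishing learning rates. For a scalar stepsize and $n$ strongly convex, $L$-smooth components with condition number $\kappa$, we prove almost sure linear convergence. The asymptotic number of gradients per unit of $\log(1/\varepsilon)$ is $O(n+\kappa+(n\kappa)^{2/3})$ with hypergradient feedback and $O(n+\sqrt n\,\kappa)$ with ratio feedback. Two-dimensional examples show that both rates are tight at every epoch length up to a constant times $\kappa^2$, when the initial stepsize is small and the learning rates are small and square-summable. Learning can therefore be polynomially slower than SVRG with a fixed stepsize, which costs $O(n+\kappa)$. The first example is quadratic and also applies to diagonal stepsizes.

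## 1 Introduction

SVRG [4] minimizes an average of $n$ smooth, strongly convex functions with $O((n+\kappa)\log\frac1\varepsilon)$ component gradients. A fixed stepsize of order $1/L$ and epochs of length $m=O(\kappa)$ suffice. Such a stepsize is often conservative, which motivates learning a better one during the run.

Online scaled gradient methods (OSGM) [2, 3] learn the stepsize by online gradient descent on the progress of a single step. With exact gradients, they are asymptotically competitive with the best fixed stepsize. Zhang et al. [1] carry this idea to SVRG. They update the stepsize once per epoch and, for a scalar stepsize, obtain a constant contraction with $m=9\kappa^3$. Their main experiments update it at every inner iteration, and they ask whether inner-loop updates admit a guarantee. We study the quantitative form of their question:

> *How fast is SVRG when its stepsize is learned in the inner loop, and can it keep up with a fixed stepsize?*

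We answer it for the method that keeps the snapshot normalization of [1, Algorithm 3] and uses an independent sample for the feedback, as in [1, Algorithm 2]. With a scalar stepsize, this method converges linearly, but in the worst case it does not keep up. For $n=\kappa$, the cost per unit of $\log\frac1\varepsilon$ is $O(\kappa)$ with a fixed stepsize, $\Theta(\kappa^{4/3})$ with hypergradient feedback, and $\Theta(\kappa^{3/2})$ with ratio feedback. Table 1 gives the general rates.

| Stepsize | Feedback | Rate per epoch | Cost at the best $m$ |
|---|---|---|---|
| Scalar | Hypergradient | $\Theta(\min\{m/\kappa,(m/\kappa^2)^{1/3}\})$ | $\Theta(n+\kappa+(n\kappa)^{2/3})$ |
| Scalar | Ratio | $\Theta(\sqrt m/\kappa)$ | $\Theta(n+\sqrt n\,\kappa)$ |
| Diagonal | Either | $O(\min\{m/\kappa,(m/\kappa^2)^{1/3}\})$ | $\Omega(n+\kappa+(n\kappa)^{2/3})$ |
| Fixed, $1/(16L)$ | None | $\Omega(\min\{1,m/\kappa\})$ | $O(n+\kappa)$ |

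*Table 1: Worst-case asymptotic rates for $4\le m\le c\kappa^2$ (Theorems 3.2 and 4.5). The limits on the rate assume a small initial stepsize and small square-summable learning rates.*

The analysis in [1] needs $m$ of order $\kappa^2$ even for a fixed stepsize, and attributes this to using the function value as a potential [1, Remark 4.5]. For a fixed stepsize, that loss comes from the proof. Our lower bounds show that it becomes real once an inner-loop learner optimizes the function value.

**Structure of the paper.** Section 2 defines the method and reduces it to epochs with a frozen stepsize. Section 3 gives the convergence guarantees, and Section 4 gives the matching examples. The proofs are in the appendix.

**Naming conventions.** As in [1], the *stepsize* moves the iterate and the *learning rate* moves the stepsize.

### 1.1 Related work

**Hypergradient descent.** The method goes back to [5, 6], and its regret analysis for exact gradients is developed in [2, 3]. A particular stochastic optimizer with this stepsize is analyzed in [7]. The counterexample in [1, Appendix A] shows that *in-sample* feedback can prevent convergence. Our lower bounds concern *unbiased* feedback, and they hold even when the feedback is evaluated on the full objective.

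**Short-horizon bias.** The closest earlier work is by Wu et al. [8]. Building on [9], they derive greedy stepsizes for a quadratic with additive noise. They show numerically that these become too small, because noise in stiff directions hides progress in flat ones. That mechanism is theirs. We prove that it survives variance reduction and find its exact cost. The sign of the correlation between successive gradients, which drives our examples, also underlies the stationarity tests of [10, 11].

**Adaptive variance reduction.** Barzilai–Borwein rules [12, 13] adapt the stepsize once per epoch. AdaSVRG [14] and the methods of [15] adapt it at each iteration, by AdaGrad-type rules. In addition, [14] gives an example on which an inner-loop Armijo search fails. We know of no earlier tight rate, or polynomial lower bound, for hypergradient learning inside SVRG.

**Proof techniques.** Freezing a slow variable and correcting a Lyapunov function are standard in stochastic approximation [16]. Moreau envelopes serve as potentials in [17], and moving comparison points are used in [18].

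### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_{\mathcal P}$ for Frobenius projection, and $(s)_+=\max\{s,0\}$. The constants $c,C,c_i,C_i$, and those in $O,\Omega,\Theta$, are absolute. Constants in $O_*$ may depend on $L,\mu,m,d$, but not on the epoch, the samples or the learning rates. The expectation $\mathbb E_k$ conditions on the past at the start of epoch $k$, and $\mathbb E_t$ conditions on the past at the start of inner step $t$. Finally, $\operatorname{avg}X_k=\frac1K\sum_{k<K}X_k$, and $o(1)$ refers to $K\to\infty$.

## 2 Online scaling in the inner loop

### 2.1 Inner-loop OSGM-SVRG

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with minimum $f^\star$. For the snapshot $\tilde x^k$, define
$$F_k=f(\tilde x^k)-f^\star,\qquad G_k=\|\nabla f(\tilde x^k)\|^2,\qquad v_i(x)=\nabla f_i(x)-\nabla f_i(\tilde x^k)+\nabla f(\tilde x^k).$$
The feedback for an inner step from $x^t$ with gradient estimate $g_t$ is
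$$\ell_{k,t}(P)=\frac{f(x^t-Pg_t)-f(x^t)}{N_k},\qquad N_k=\begin{cases}G_k&\text{(hypergradient feedback)},\\ F_k&\text{(ratio feedback)}.\end{cases}$$
At $t=0$, these are the two unregularized feedback functions of [1, Section 4], up to an additive constant. Algorithm 1 uses them at every $t$.

> **Algorithm 1** (Inner-loop OSGM-SVRG)
>
> **Input:** $\tilde x^0$, $P_0\in\mathcal P$, epoch length $m\ge4$, learning rates $\{\eta_k\}$.
>
> For $k=0,1,\dots$:
> 1. Compute $\nabla f(\tilde x^k)$. Set $x^0=\tilde x^k$ and $P_{k,0}=P_k$.
> 2. For $t=0,\dots,m-1$, draw independent uniform indices $\xi^t,\zeta^t$ and set
> $$g_t=v_{\xi^t}(x^t),\qquad x^{t+1}=x^t-P_{k,t}g_t,\qquad P_{k,t+1}=\Pi_{\mathcal P}\Big[P_{k,t}+\frac{\eta_k}{N_k}v_{\zeta^t}(x^{t+1})g_t^\top\Big].$$
> 3. Set $P_{k+1}=P_{k,m}$. Draw $\tilde x^{k+1}$ uniformly from $\{x^0,\dots,x^{m-1}\}$.

The update direction is an unbiased estimate of $-\nabla\ell_{k,t}(P_{k,t})$. All our results and proofs also apply with $\nabla f(x^{t+1})$ in place of $v_{\zeta^t}(x^{t+1})$.

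We measure speed by
$$\rho_K=\frac1K\log\frac{F_0}{F_K},\qquad \underline\rho=\liminf_K\rho_K,\qquad \overline\rho=\limsup_K\rho_K.$$
If a snapshot is optimal, the method stops and both rates are $+\infty$. An epoch uses $n+4m$ gradients. The *asymptotic cost*, meaning the number of gradients per unit of $\log\frac1\varepsilon$ as $\varepsilon\to0$, thus lies between $(n+4m)/\overline\rho$ and $(n+4m)/\underline\rho$.

### 2.2 Assumptions

The following assumptions are in force throughout.

**Assumption 2.1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$, and $\kappa=L/\mu$.

**Assumption 2.2.** With $D=1/(16L)$, the set $\mathcal P$ consists of the scalar, the diagonal, or all symmetric matrices satisfying $0\preceq P\preceq DI$.

**Assumption 2.3.** The learning rates are deterministic, positive and nonincreasing, with $\eta_k\to0$ and $k\eta_k\to\infty$.

Assumption 2.3 is the usual regime of sublinear regret. For scalar stepsizes we write $P_k=\alpha_kI$, and we absorb the factor $1/d$ from the projection into $\eta_k$.

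### 2.3 Frozen epochs

The *frozen epoch* $k$ starts from $\tilde x^k$ and uses the same samples as the actual epoch, but keeps $P_{k,t}=P_k$. It is an ordinary SVRG epoch.

**Lemma 2.1 (Freezing).** We have $\|P_{k,t}-P_k\|=O_*(\eta_k)$. In both the actual and the frozen epoch, $x^t-\tilde x^k$ and all $v_i(x^t)$ are $O_*(\sqrt{G_k})$. The two trajectories differ by $O_*(\eta_k\sqrt{G_k})$. The ratios $F_{k+1}/F_k$ and $G_{k+1}/G_k$ are $O_*(1)$, and differ from their frozen values by $O_*(\eta_k)$.

Along the frozen epoch, define the *mean hypergradient* of a scalar stepsize and of the $j$-th diagonal entry:
$$H_k=-\frac1{N_k}\mathbb E_k\sum_{t<m}\langle\nabla f(x^{t+1}),g_t\rangle,\qquad H_{k,j}=-\frac1{N_k}\mathbb E_k\sum_{t<m}\partial_jf(x^{t+1})\,(g_t)_j.$$
A positive value pushes the stepsize down.

**Lemma 2.2 (Stepsize drift).** Let $\alpha_*\in[0,D]$, and let $W(p)$ be $\frac12(p-\alpha_*)_+^2$ or $\frac12(\alpha_*-p)_+^2$. For scalar stepsizes,
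$$\mathbb E_kW(\alpha_{k+1})\le W(\alpha_k)-\eta_kW'(\alpha_k)H_k+O_*(\eta_k^2).\tag{1}$$
Almost surely, unless the method stops,
$$\operatorname{avg}W'(\alpha_k)H_k\le o(1).\tag{2}$$
For diagonal stepsizes, the same holds for each entry, with $H_{k,j}$ in place of $H_k$.

## 3 Convergence guarantees

The cap $D$ keeps scalar stepsizes stable, so the task is to show that they do not become too small. This needs a variance bound that reflects how far an epoch actually moves. We obtain one by comparing the epoch with a proximal step.

Let $f_\lambda(x)=\min_z\{f(z)+\|z-x\|^2/(2\lambda)\}$, and let $\Phi_\lambda=f-f_\lambda$. For a snapshot $\tilde x$, let $z$ be the minimizer, and set
$$\bar g=\nabla f(z)=(\tilde x-z)/\lambda,\qquad B(x)=f(x)-f(z)-\langle\bar g,x-z\rangle.$$
Then $\Phi_\lambda(\tilde x)=B(\tilde x)+\frac\lambda2\|\bar g\|^2$.

**Lemma 3.1 (Potential reduction).** Consider a frozen epoch from $\tilde x$ with scalar stepsize $\alpha\in(0,D]$ and next snapshot $x^+$. With $\lambda=\alpha m$:

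1. $\frac1m\sum_{t<m}\mathbb E\|g_t-\bar g\|^2\le8LB(\tilde x)$.
2. $\mathbb E\Phi_\lambda(x^+)\le\Phi_\lambda(\tilde x)-\frac17B(\tilde x)$.
3. $f(\tilde x)-\mathbb Ef(x^+)\ge\frac12\Phi_\lambda(\tilde x)\ge\frac14\min\{1,\alpha m\mu\}(f(\tilde x)-f^\star)$.

By parts 1 and 2, an epoch with large variance must reduce $\Phi_\lambda$. A slowly converging run therefore has small variance on average, and the learner responds by raising the stepsize. Part 3 with $\alpha=D$ gives the last row of Table 1.

**Theorem 3.2 (Convergence).** For every $\tilde x^0$ and $P_0\in\mathcal P$, the following hold almost surely.

(i) *Scalar stepsize, hypergradient feedback.*
$$\underline\rho\ge\frac1{35}\min\Big\{1,\ \frac m{16\kappa},\ \Big(\frac m{\kappa^2}\Big)^{1/3}\Big\}.$$

(ii) *Scalar stepsize, ratio feedback.*
$$\underline\rho\ge\frac14\min\Big\{1,\ \frac{\sqrt m}{8\kappa}\Big\}.$$

(iii) *Any of the three candidate sets, ratio feedback.* If $m\ge16\kappa^2$, then $\underline\rho\ge\log\frac53$. If $f$ is quadratic and $\mathcal P$ is the full symmetric set, then $m\ge16\kappa$ suffices.

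Thus inner-loop learning gives a constant asymptotic contraction with $m=O(\kappa^2)$. For scalar stepsizes it converges linearly at every epoch length, without knowledge of $\mu$.

## 4 Lower bounds

### 4.1 Hard instances

Rescaling $f$ only rescales the stepsizes and learning rates, so we take $L=2$. Set $\nu_0=2\mu=4/\kappa$. On $\mathbb R^2$, use the coordinates
$$u=(x_1-x_2)/\sqrt2,\qquad y=(x_1+x_2)/\sqrt2.$$

**Example 4.1.** Let $\omega$ be smooth with $|\omega'|,|\omega''|\le1/100$. Suppose that $\nu(y)=e^{2\omega(\log|y|)}$ takes values in $[\nu_0,10^{-4}]$, and put $w=w(y)=\sqrt{\nu(y)}\,y$. Fix a smooth, compactly supported $\Psi$ with $\Psi(s)=s$ on $[-2,2]$. For $\xi\in\{\pm1\}^2$, define
$$f_\xi=\tfrac12(u^2+w^2)+\sigma\big(\tfrac12\xi_1u^2+\xi_2J(u,w)\big),\qquad J(u,w)=w^2\Psi(u/w),$$
with $w=J=0$ when $y=0$. Here $\sigma\in(0,1/10]$ is a small absolute constant. If $\nu$ is constant, take $J=uw$ instead, so that the components are quadratic. Each of the four components is repeated $n/4$ times, and $\tilde x^0$ is the point $(u,y)=(0,1)$.

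Appendix C.1 verifies Assumption 2.1. The average is $f=\frac12(u^2+w^2)$, which is stiff in $u$ and flat in $y$. Let $\mathcal C=\{y>0,\ |u|\le w\}$, and mark snapshot values with a tilde. When the iterate and the snapshot lie in $\mathcal C$, the estimator has coordinates
$$g_u=u+\sigma\xi_1(u-\tilde u)+\sigma\xi_2(w-\tilde w),\qquad g_y=ww'+\sigma\xi_2(uw'-\tilde u\tilde w').\tag{3}$$

For $P=\operatorname{diag}(p_1,p_2)$ in the original coordinates, set $a=(p_1+p_2)/2$ and $b=(p_1-p_2)/2$. One step is
$$u^+=u-ag_u-bg_y,\qquad y^+=y-bg_u-ag_y.$$
Put $\beta=b/a$ and $h=p_1p_2/a$, both zero if $a=0$. Then $|\beta|\le1$, $h\le a$, and
$$(y-\beta u)^+=(y-\beta u)-hg_y,\qquad \min_jp_j\le h\le2\min_jp_j.\tag{4}$$

In the next three lemmas, $\nu$ denotes $\nu(\tilde y)$, and we assume
$$\tilde x^k\in\mathcal C,\qquad \|P_k\|\,m\nu\le1/100,\qquad \eta_k\le\bar\eta,\tag{5}$$
where $\bar\eta>0$ depends only on $m$ and $\kappa$.

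**Lemma 4.2 (Invariant region).** For scalar or diagonal stepsizes, every sample path of the actual or frozen epoch satisfies
$$x^t\in\mathcal C,\qquad |y^t-\tilde y|\le\tilde y/10,\qquad |g_u|\le2\tilde w,\qquad g_y,\ \partial_yf(x^t)\in[\tfrac12\nu\tilde y,\ 2\nu\tilde y].$$

**Lemma 4.3 (Scalar hypergradient).** If $P_k=\alpha I$ and $\sigma^2m\alpha^2\ge2$, then, with $c_1=\sigma^2/90$,
$$N_kH_k\ge m\nu\tilde w^2\,(c_1\alpha^3m^2\nu-4).$$

**Lemma 4.4 (Diagonal hypergradient).** There are $c_2,C_2>0$ such that the following holds when the function $\nu$ is constant. If $P_k=\operatorname{diag}(p_1,p_2)$ satisfies $mp_j^2\ge C_2$ and $p_j^3m^2\nu\ge C_2$, then
$$N_kH_{k,j}\ge c_2\,p_jh^2m^3\nu^2\tilde w^2.$$

Informally, an epoch changes $w$ by about $\alpha m\nu\tilde w$. By (3), this displacement becomes noise in the stiff direction. Per step, the learner sees a marginal cost of order $\alpha(\alpha m\nu\tilde w)^2$ and a marginal gain of order $\nu\tilde w^2$. These balance at $\alpha^3\approx\kappa/m^2$, although much larger stepsizes may be stable.

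### 4.2 Lower bound results

**Theorem 4.5 (Lower bounds).** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, let $4\le m\le c\kappa^2$, and let $4$ divide $n$. There is $M=M(L,\mu,m)$ such that each bound below holds with probability at least $1-M\sum_k\eta_k^2$.

(i) *Quadratic instance; scalar or diagonal stepsize; either feedback.* Take Example 4.1 with $\nu\equiv\nu_0$. If $\|P_0\|\le c/(m\mu)$, then
$$\overline\rho\le C\min\{m/\kappa,\ (m/\kappa^2)^{1/3}\}.$$

(ii) *Nonquadratic instance; scalar stepsize; ratio feedback.* There is an instance of Example 4.1, depending on $m$, such that if $\alpha_0\le1/(L\sqrt m)$, then
$$\overline\rho\le C\sqrt m/\kappa.$$

If $m\le c\kappa$ and $M\eta_0^2\le1$, then (i) holds almost surely for every $P_0\in\mathcal P$, without square-summability.

The last statement covers $\eta_k=\eta_0/\sqrt{k+1}$ and $P_0=DI$. The learner therefore leaves a good stepsize even when it starts there.

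**Corollary 4.6 (Complexity).** In the setting of Theorem 4.5, let $P_0=0$ and $M\sum_k\eta_k^2\le1/2$. For scalar stepsizes, the worst-case asymptotic cost, minimized over $4\le m\le c\kappa^2$, is
$$\Theta\big(n+\kappa+(n\kappa)^{2/3}\big)\ \text{ for hypergradient feedback},\qquad \Theta\big(n+\sqrt n\,\kappa\big)\ \text{ for ratio feedback}.$$
The upper bounds hold almost surely, and the lower bounds hold with probability at least $1/2$. The first lower bound also holds for diagonal stepsizes with either feedback.

**Remark 4.7.** Theorem 4.5 does not bound the rate when $m>c\kappa^2$, although one such epoch already costs $\Omega(n+\kappa^2)$. It does show that scalar and diagonal learners need $m=\Omega(\kappa^2)$ to guarantee a constant contraction, which matches Theorem 3.2(iii). By that same result, the quadratic lower bound cannot extend to full matrices with ratio feedback.

**Remark 4.8.** Suppose a scalar learner reuses its sample, so that $\zeta^t=\xi^t$. Smoothness gives $\langle v_{\xi^t}(x^{t+1}),g_t\rangle\ge\frac{15}{16}\|g_t\|^2$. Since $\|g_0\|^2=G_k$ and $\sum\eta_k=\infty$, the stepsize rises to $D$ and stays there. Under a safe cap, the in-sample learner thus becomes ordinary SVRG, while the unbiased learner can be polynomially slower. This agrees with the observation for SGD in [1, Section 5.1] that out-of-sample feedback gives conservative stepsizes.

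## 5 Conclusion

With a scalar stepsize, inner-loop online scaling converges linearly, and we have determined its worst-case asymptotic rate for both feedback functions and all $4\le m\le c\kappa^2$. Both rates can be polynomially worse than that of a fixed stepsize, and diagonal stepsizes do not close the gap.

The results concern Algorithm 1 with vanishing learning rates, and we have not bounded the time needed to reach the asymptotic rates. They do not cover the practical variant of [1], which uses a constant learning rate, momentum and a per-step normalization. Two questions remain. What is the rate of that variant? Can full-matrix stepsizes avoid $m=\Omega(\kappa^2)$ on nonquadratic problems?

# Appendix

We repeatedly use the strong law for bounded martingale differences. If $X_k=O_*(1)$ is determined by the end of epoch $k$, then almost surely
$$\operatorname{avg}X_k=\operatorname{avg}\mathbb E_kX_k+o(1).\tag{6}$$
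We set $X_k=0$ after the method stops, and make all asymptotic statements on the event that it does not stop.

## A Proofs of results in Section 2

### A.1 Proof of Lemma 2.1

Each $v_i$ is $L$-Lipschitz and equals $\nabla f(\tilde x^k)$ at the snapshot. All stepsizes have norm at most $D$. Induction on $t\le m$ therefore bounds $x^t-\tilde x^k$ and $v_i(x^t)$ by $O_*(\sqrt{G_k})$. The same bound holds for their average $\nabla f(x^t)$.

Since $2\mu F_k\le G_k\le2LF_k$, every stepsize update is $O_*(\eta_k)$. The distance $e_t$ between the two trajectories satisfies
$$e_0=0,\qquad e_{t+1}\le(1+LD)e_t+O_*(\eta_k\sqrt{G_k}).$$
This gives the bound on $e_t$. The claims about the ratios follow from smoothness. ∎

### A.2 Proof of Lemma 2.2

Clipping to $[0,D]$ does not increase $W$, and $W'$ is $1$-Lipschitz. Summing over the inner steps and using Lemma 2.1 gives
$$W(\alpha_{k+1})\le W(\alpha_k)+\frac{\eta_kW'(\alpha_k)}{N_k}\sum_{t<m}\langle v_{\zeta^t}(x^{t+1}),g_t\rangle+O_*(\eta_k^2).$$
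Passing to the frozen trajectory changes the right side by $O_*(\eta_k^2)$. Taking expectations proves (1).

The variable $X_k=(W(\alpha_{k+1})-W(\alpha_k))/\eta_k$ is $O_*(1)$. Since $W$ is bounded on $[0,D]$ and $\eta_k$ is nonincreasing, summation by parts gives
$$\operatorname{avg}X_k=O_*\big(1/(K\eta_{K-1})\big)=o(1).$$
Now (1) and (6) give (2). Projection onto the diagonal set clips each diagonal entry, so the same proof applies entrywise. ∎

## B Proofs of results in Section 3

### B.1 Proof of Lemma 3.1

Write $B_0=B(\tilde x)$ and $\bar B=\mathbb EB(x^+)$. With $X_i=\nabla f_i(\tilde x)-\nabla f_i(z)$, we have
$$v_i(x)-\bar g=[\nabla f_i(x)-\nabla f_i(z)]-[X_i-\mathbb E_iX_i].$$
Smoothness and convexity give $\mathbb E_i\|\nabla f_i(x)-\nabla f_i(z)\|^2\le2LB(x)$. Hence
$$\mathbb E_t\|g_t-\bar g\|^2\le4L(B(x^t)+B_0).\tag{7}$$
This is the variance bound of [4], centered at $z$ instead of the minimizer.

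Compare $x^t$ with the point $z^t=(1-t/m)\tilde x+(t/m)z=\tilde x-t\alpha\bar g$. The difference $e^t=x^t-z^t$ satisfies $e^0=0$ and $e^{t+1}=e^t-\alpha(g_t-\bar g)$. Expanding $\mathbb E\|e^m\|^2\ge0$ gives
$$\sum_{t<m}\mathbb E\langle\nabla B(x^t),e^t\rangle\le\frac\alpha2\sum_{t<m}\mathbb E\|g_t-\bar g\|^2.$$
By convexity and $B(z)=0$,
$$\langle\nabla B(x^t),e^t\rangle\ge B(x^t)-B(z^t)\ge B(x^t)-(1-t/m)B_0.$$
The average of $1-t/m$ is at most $5/8$, and $2\alpha L\le1/8$. Therefore $\bar B\le\frac58B_0+\frac18(\bar B+B_0)$, so $\bar B\le\frac67B_0$. Together with (7), this proves part 1.

The envelope $f_\lambda$ is convex, with gradient $\bar g$ at $\tilde x$. Hence $\Phi_\lambda(x)-\Phi_\lambda(\tilde x)\le B(x)-B_0$, which proves part 2.

For part 3, telescope $\|x^t-z\|^2$ and use convexity and part 1:
$$\mathbb Ef(x^+)\le f(z)+\frac{\|\tilde x-z\|^2}{2\lambda}+\frac\alpha{2m}\sum_{t<m}\mathbb E\|g_t\|^2\le f_\lambda(\tilde x)+\alpha\|\bar g\|^2+8\alpha LB_0.$$
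Since $\alpha\le\lambda/4$ and $8\alpha L\le1/2$, the last two terms sum to at most $\Phi_\lambda(\tilde x)/2$. This gives the first inequality.

Strong convexity gives
$$f_\lambda(\tilde x)-f^\star\le\frac{1+\lambda\mu}{2\mu}\|\bar g\|^2,\qquad \Phi_\lambda(\tilde x)\ge\frac{\lambda(1+\lambda\mu)}2\|\bar g\|^2.$$
Thus $\Phi_\lambda(\tilde x)\ge\frac{\lambda\mu}{1+\lambda\mu}(f(\tilde x)-f^\star)$, which gives the second. ∎

### B.2 Proof of Theorem 3.2

**Estimates for scalar stepsizes.** Fix $0<\alpha_*\le\min\{D,1/(m\mu)\}$. Put
$$\theta=\alpha_*m\mu\le1,\qquad \psi_k=(1-\alpha_k/\alpha_*)_+.$$
Lemmas 2.1 and 3.1 give
$$\mathbb E_k[F_{k+1}/F_k]\le1-\tfrac14\min\{1,\alpha_km\mu\}+O_*(\eta_k)\le1-\tfrac\theta4(1-\psi_k)+O_*(\eta_k).\tag{8}$$
Using $\log r\le r-1$ and (6), we obtain $\rho_K\ge-o(1)$ and
$$\operatorname{avg}\psi_k\ge1-4\rho_K/\theta-o(1).\tag{9}$$
Lemma 2.2 with $W=\frac12(\alpha_*-p)_+^2$ gives
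$$\operatorname{avg}\psi_kH_k\ge-o(1).\tag{10}$$

Let $S_k=\sum_{t<m}\mathbb E_k\|\nabla f(x^t)\|^2$ along the frozen epoch. Let $B_k$ be the value $B(\tilde x^k)$ for that epoch, with $B_k=0$ if $\alpha_k=0$. By smoothness,
$$-\langle\nabla f(x^{t+1}),g_t\rangle\le-\langle\nabla f(x^t),g_t\rangle+\alpha_kL\|g_t\|^2.$$
The conditional variance of $g_t$ is at most $\mathbb E_t\|g_t-\bar g\|^2$. Part 1 of Lemma 3.1 therefore yields
$$N_kH_k\le-\tfrac{15}{16}S_k+8\alpha_kL^2mB_k.\tag{11}$$

**Part (i).** Choose $\alpha_*L=\min\{1/16,\ \kappa/m,\ (\kappa/m^2)^{1/3}\}$. Then $\theta$ is the minimum in the statement, and $\alpha_*^2L^2m\le1/\theta$.

We first bound the average variance by the rate. Let $\phi_\lambda=\Phi_\lambda/\lambda$, with $\phi_0=\frac12\|\nabla f\|^2$. Smoothness and convexity give
$$\frac{\|\nabla f\|^2}{2(1+\lambda L)}\le\phi_\lambda\le\frac{\|\nabla f\|^2}2.\tag{12}$$
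At a point $x$, define $z$, $\bar g$ and $B$ as in Section 3. Then
$$\partial_\lambda\phi_\lambda(x)=-B(x)/\lambda^2,\qquad \nabla\phi_\lambda(x)=(\nabla f(x)-\nabla f(z))/\lambda.$$
Since $\|x-z\|\le\lambda\|\nabla f(x)\|$, these are bounded in norm by $\frac L2\|\nabla f(x)\|^2$ and $L\|\nabla f(x)\|$, respectively.

Put $\varphi_k=\phi_{\alpha_km}(\tilde x^k)$ and $\delta_k=B_k/\Phi_{\alpha_km}(\tilde x^k)$, with $\delta_k=0$ if $\alpha_k=0$. The derivative bounds, Lemma 2.1 and part 2 of Lemma 3.1 give
$$\mathbb E_k[\varphi_{k+1}/\varphi_k]\le1-\delta_k/7+O_*(\eta_k).$$
By (12), $\log(\varphi_k/F_k)$ is bounded. Arguing as for (9), we get
$$\operatorname{avg}\delta_k\le7\rho_K+o(1).$$

Next, (12) gives $B_k\le\frac12\delta_k\alpha_kmG_k$. The uniform choice of snapshot gives $S_k/G_k=m\,\mathbb E_k[G_{k+1}/G_k]+O_*(\eta_k)$. Hence (11) becomes
$$H_k/m\le-\tfrac{15}{16}\mathbb E_k[G_{k+1}/G_k]+4\alpha_k^2L^2m\,\delta_k+O_*(\eta_k).$$
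Multiply by $\psi_k$ and use $\psi_k\alpha_k^2\le\alpha_*^2$. By (10) and (6),
$$\operatorname{avg}\psi_k\frac{G_{k+1}}{G_k}\le\frac{30\rho_K}\theta+o(1).\tag{13}$$

It remains to bound the left side from below. The sequence $\log(G_k/F_k)$ is bounded, and $|\psi_{k+1}-\psi_k|=O_*(\eta_k)$. Summation by parts gives
$$\operatorname{avg}\psi_k\log\frac{G_{k+1}}{G_k}=\operatorname{avg}\psi_k\log\frac{F_{k+1}}{F_k}+o(1)=-\rho_K-\operatorname{avg}(1-\psi_k)\log\frac{F_{k+1}}{F_k}+o(1).$$
The last average is at most $o(1)$, by $\log r\le r-1$, (6) and (8). Using $r\ge1+\log r$ and (9), we conclude that
$$\operatorname{avg}\psi_k\frac{G_{k+1}}{G_k}\ge1-\frac{4\rho_K}\theta-\rho_K-o(1).$$
With (13), this gives $1\le35\rho_K/\theta+o(1)$.

**Part (ii).** Choose $\alpha_*=\min\{1/(8L\sqrt m),\ 1/(m\mu)\}$, which is at most $D$. Along the frozen epoch, convexity gives
$$\mathbb E_tf(x^{t+1})\ge f(x^t)-\alpha_k\|\nabla f(x^t)\|^2.$$
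The expected decrease from one snapshot to the next is thus at most $\alpha_kS_k$. Part 3 of Lemma 3.1 then gives $B_k\le2\alpha_kS_k$.

When $\alpha_k\le\alpha_*$, (11) implies
$$F_kH_k\le-\big(\tfrac{15}{16}-16\alpha_k^2L^2m\big)S_k\le-\tfrac12S_k\le-\tfrac12G_k\le-\mu F_k.$$
By (10), $\operatorname{avg}\psi_k\to0$. Now (9) gives $\underline\rho\ge\theta/4$.

**Part (iii).** In general, take $\theta=1/(16\kappa^2)$ and $\hat P=(\theta/\mu)I$. In the quadratic full-matrix case, take $\theta=1/(16\kappa)$ and $\hat P=\theta(\nabla^2f)^{-1}$. In both cases $\hat P\in\mathcal P$ and $m\theta\ge1$.

Write $R_t=(f(x^t)-f^\star)/F_k$ along the actual epoch. The bound (7), centered at the minimizer, reads $\mathbb E_t\|g_t\|^2\le4LF_k(R_t+1)$. Use smoothness and strong convexity in the first case, and the exact quadratic expansion in the second. Both give
$$\mathbb E_t\ell_{k,t}(\hat P)\le-2\theta R_t+\tfrac\theta8(R_t+1).$$

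The losses are convex, and their gradient estimates are unbiased and $O_*(1)$. Online gradient descent has regret $O_*(1/\eta_{K-1}+\sum_{k<K}\eta_k)=o(K)$ on the linearized losses [19]. Moreover, $\sum_t\ell_{k,t}(P_{k,t})=R_m-1\ge-1$, and $\mathbb E_k\sum_{t<m}R_t=m\,\mathbb E_k[F_{k+1}/F_k]$. By (6),
$$-1\le m\theta\Big(\frac18-\frac{15}8\operatorname{avg}\frac{F_{k+1}}{F_k}\Big)+o(1).$$
Thus $\operatorname{avg}(F_{k+1}/F_k)\le3/5+o(1)$. The arithmetic–geometric mean inequality finishes the proof. ∎

## C Proofs of results in Section 4

### C.1 Details of Example 4.1

For $y\ne0$,
$$w'=\sqrt\nu\,(1+\omega'),\qquad ww''=\nu\big(\omega'(1+\omega')+\omega''\big).$$
Hence $(w^2/2)''\in[0.95\nu,1.05\nu]$.

In the variables $(u,w)$, the second derivatives of $J$ are bounded by an absolute constant. In the nonquadratic case we also have $|J_u|+|J_w|=O(|w|)$, because $\Psi$ has compact support. In the quadratic case $w''=0$. In both cases the Hessian of $J(u,w(y))$ has entries
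$$J_{uu}=O(1),\qquad J_{uw}w'=O(\sqrt\nu),\qquad J_{ww}w'^2+J_ww''=O(\nu).$$
For a small absolute $\sigma$, it follows that
$$\tfrac12\operatorname{diag}(1,\nu)\preceq\nabla^2f_\xi\preceq2\operatorname{diag}(1,\nu)\qquad(y\ne0).$$
The function and its gradient are continuous across $y=0$. Each $f_\xi$ is therefore $2$-smooth and $\mu$-strongly convex.

### C.2 Proof of Lemma 4.2

If $|y-\tilde y|\le\tilde y/10$, the bounds on $\omega$ give
$$w/\tilde w\in[0.89,1.11],\qquad w'/\sqrt\nu\in[0.98,1.02].$$
If the point also lies in $\mathcal C$, then (3) and $\sigma\le1/10$ give
$$|g_u-u|\le0.23\tilde w,\qquad ww'\in[0.87,1.14]\,\nu\tilde y,\qquad |g_y-ww'|\le0.22\,\nu\tilde y.$$
These imply the stated gradient bounds. In particular $|g_y|\le2\sqrt\nu\,\tilde w\le0.02\tilde w$.

We now argue by induction. Suppose the first two claims hold through step $t$, and let $a_t$ be the value of $a$ used at that step. Since $|b|\le a\le1$ for every stepsize,
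$$|u^{t+1}|\le(1-a_t)w^t+0.25a_t\tilde w\le w^t-\tfrac12a_t\tilde w.$$
Sum (4), with $\beta$ and $h$ taken from $P_k$. In the actual epoch, Lemma 2.1 adds an error $O_*(\eta_k)\tilde y$. Thus
$$|y^{t+1}-\tilde y|\le|u^{t+1}|+|\tilde u|+2hm\nu\tilde y+O_*(\eta_k)\tilde y\le(0.05+O_*(\eta_k))\tilde y.$$
This is at most $\tilde y/10$ when $\bar\eta$ is small. Finally, $|y^{t+1}-y^t|\le3a_t\tilde w$, so
$$w^{t+1}\ge w^t-0.04a_t\tilde w\ge|u^{t+1}|.$$
Hence $x^{t+1}\in\mathcal C$. ∎

### C.3 Proof of Lemma 4.3

Since $u^{t+1}=u^t-\alpha g_u$,
$$-\sum_{t<m}u^{t+1}g_u=\frac{(u^m)^2-\tilde u^2}{2\alpha}+\frac\alpha2\sum_{t<m}g_u^2.$$
The two signs in (3) are independent, so
$$\mathbb E_tg_u^2=u^2+\sigma^2(u-\tilde u)^2+\sigma^2(w-\tilde w)^2\ge\tfrac12\sigma^2\tilde u^2+\sigma^2(w-\tilde w)^2.$$
Because $\sigma^2m\alpha^2\ge2$, the first term on the right, summed over $t$, offsets $-\tilde u^2/(2\alpha)$.

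Lemma 4.2 and $w'\ge0.98\sqrt\nu$ give $\tilde w-w^t\ge t\alpha\nu\tilde w/3$. Also $\sum_{t<m}t^2\ge m^3/5$ for $m\ge4$. The $u$ coordinate therefore contributes at least $c_1\alpha^3m^3\nu^2\tilde w^2$ to $N_kH_k$. By Lemma 4.2, the $y$ coordinate contributes at least $-4m\nu^2\tilde y^2=-4m\nu\tilde w^2$. ∎

### C.4 Proof of Lemma 4.4

The reflection $(u,\xi_2)\mapsto(-u,-\xi_2)$ exchanges the two coordinates, so take $j=1$. Define
$$q=u+\nu y=\sqrt2\,\partial_1f,\qquad \gamma=g_u+g_y=\sqrt2\,(g_t)_1,\qquad A=a+\nu b.$$
Then $\mathbb E_t\gamma=q$ and $\max\{p_1/2,(1-\nu)a\}\le A\le1/32$. One frozen step gives
$$q^+=q-Ae,\qquad e=\gamma-r,\qquad r=(1-\nu)p_2g_y/A.$$
By Lemma 4.2, $|r|\le2h\nu\tilde y/p_1$. With all sums over $t<m$, set
$$Z=\tilde q^2/A,\qquad V=A\sum\mathbb Ee^2,\qquad Q=\sum\mathbb Eq^2,\qquad R=\sum\mathbb Er^2\le\frac{4mh^2\nu\tilde w^2}{p_1^2}.$$

Telescoping $q^2$ gives
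$$Q-\sum\mathbb E[qr]=\sum\mathbb E[qe]\le\tfrac12(Z+V).$$
Since $|qr|\le q^2/5+5r^2/4$, we get $Q\le\frac58(Z+V)+2R$. Now use $|er|\le e^2/8+2r^2$, followed by $e^2\ge\gamma^2/2-r^2$:
$$\begin{aligned}2N_kH_{k,1}=-\sum\mathbb E[q^+\gamma]&=-Q+V+A\sum\mathbb E[er]\\&\ge\tfrac14V-Z-3R\ \ge\ \tfrac A8\sum\mathbb E\gamma^2-Z-4R.\end{aligned}\tag{14}$$

Write $\hat u=u-\tilde u$ and $\hat y=y-\tilde y$. By (3),
$$\mathbb E_t\gamma^2=q^2+\sigma^2\hat u^2+\sigma^2\nu(\hat y+\hat u)^2\ge\tfrac{\sigma^2}2(q^2+\hat u^2+\nu\hat y^2)\ge\tfrac{\sigma^2}{10}\big(\tilde q^2+\nu(\hat y-\beta\hat u)^2\big).$$
The last step uses $\tilde q=q-\hat u-\nu\hat y$ and $|\beta|\le1$. By (4) and Lemma 4.2, $|\hat y-\beta\hat u|\ge th\nu\tilde y/2$. Hence, with $c_3=\sigma^2/1600$,
$$\tfrac A8\sum\mathbb E\gamma^2\ge c_3Am\tilde q^2+c_3Ah^2m^3\nu^2\tilde w^2.$$

Take $C_2=64/c_3$. The first term is then at least $Z$, and half of the second is at least $4R$. Substituting in (14) proves the lemma with $c_2=c_3/8$. ∎

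### C.5 Proof of Theorem 4.5

We take $M\ge\bar\eta^{-2}$, so we may assume $\eta_0\le\bar\eta$.

We use the following form of the maximal inequality. Suppose $X_k\ge0$, $X_0=0$, and $\mathbb E_kX_{k+1}\le X_k+M_0\eta_k^2$ for all $k$ before a stopping time $T$. Then for every $s>0$,
$$\Pr(T<\infty,\ X_T\ge s)\le\frac{M_0}s\sum_k\eta_k^2.\tag{15}$$
Indeed, when the sum is finite, $X_{k\wedge T}+M_0\sum_{i\ge k}\eta_i^2$ is a nonnegative supermartingale.

**Part (i).** Write $\nu=\nu_0$, and set
$$\alpha_*=\big(C_2/(m^2\nu)\big)^{1/3},\qquad \bar\alpha=1/(100m\nu),\qquad \hat\alpha=\min\{D,\alpha_*\}.$$
For small $c$, the hypotheses give $m\alpha_*^2\ge C_2$ and $\max\{\alpha_*,\|P_0\|\}\le\bar\alpha/2$.

Let $T$ be the first $k$ with $\|P_k\|>\bar\alpha$. By Lemma 4.2 and induction, (5) holds for all $k<T$. Lemma 4.4 then applies to every entry that is at least $\alpha_*$. It also covers scalar stepsizes, because $H_k=H_{k,1}+H_{k,2}$ when $p_1=p_2$.

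*Step 1: the stepsize stays below $\bar\alpha$.* If $D\le\bar\alpha$, then $T=\infty$ for every $P_0$. This is the case when $m\le c\kappa$. Otherwise, apply (1) to each entry with $W=\frac12(p-\bar\alpha/2)_+^2$. Before $T$, the product $W'H$ is nonnegative. At $T$, some entry has $W\ge\bar\alpha^2/8$. By (15), $\Pr(T<\infty)=O_*(\sum\eta_k^2)$.

The remaining steps hold almost surely on $\{T=\infty\}$. On this event $\tilde y^k>0$, so the method never stops.

*Step 2: the effective stepsize is small on average.* We claim that
$$\operatorname{avg}h_k\le2\hat\alpha+o(1),\tag{16}$$
where $h_k$ is the value of $h$ for $P_k$. This is immediate if $\alpha_*\ge D$. Otherwise take $W=\frac12(p-\alpha_*)_+^2$. In $\mathcal C$ we have $N_k\le2\tilde w^2$ for both feedback functions. Lemma 4.4 and (4) give
$$W'(p_1)H_{k,1}\ge\tfrac12c_2\alpha_*^3m^3\nu^2\,(\min_jp_j-\alpha_*)_+.$$
For scalar stepsizes the same bound holds with $H_k$. By (2), the average of $(\min_jp_j-\alpha_*)_+$ tends to zero. Now (4) gives (16).

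*Step 3: progress is slow.* The coefficient $\beta=b/a$ is discontinuous at $P=0$, so we regularize it. With $a,b$ taken from $P_k$, put
$$\epsilon=\sqrt\nu\,\hat\alpha,\qquad \beta_k=\frac b{a+\epsilon},\qquad Y_k=\tilde y^k-\beta_k\tilde u^k\in[0.99\tilde y^k,\ 1.01\tilde y^k].$$
A step with stepsize $P_k$ changes $y-\beta_ku$ by
$$-(b-\beta_ka)g_u-(a-\beta_kb)g_y.$$
Here $|b-\beta_ka|\le\epsilon$ and $0\le a-\beta_kb\le h_k+\epsilon$. By Lemma 4.2, the change is at most $(2h_k+4\hat\alpha)\nu\tilde y^k$ in absolute value.

Both $P_{k,t}-P_k$ and $\beta_{k+1}-\beta_k$ are $O_*(\eta_k)$. Since $Y_k,Y_{k+1}\ge\tilde y^k/2$,
$$|\log(Y_{k+1}/Y_k)|\le(4h_k+8\hat\alpha)m\nu+O_*(\eta_k).$$
Finally, $F_k\ge\nu Y_k^2/3$. With (16), this gives
$$\overline\rho\le32\hat\alpha m\nu=\min\{m\nu,\ 32(C_2m\nu^2)^{1/3}\}.$$
Substituting $\nu=4/\kappa$ proves (i) and its almost sure version.

**Part (ii).** We alternate ranges of $y$ with curvature $\nu_1$, which force the stepsize down, and ranges with curvature $\nu_0$, which take a long time to cross. For a large absolute constant $C_3$, set
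$$\alpha_*=\frac{C_3}{\sqrt m},\qquad \nu_1=\frac1{200\,\alpha_*m}.$$
For $C_3$ large and then $c$ small, we have $\sigma^2m\alpha_*^2\ge2$ and $\nu_0\le\nu_1\le10^{-4}$.

Choose $\omega$ periodic, with period $\Lambda\ge4$, so that $\nu(e^s)\in[\nu_0,\nu_1]$. In each period, let $\nu(e^s)$ equal $\nu_0$ on one interval of length $\Lambda/4$ and $\nu_1$ on another. The bounds on $\omega'$ and $\omega''$ hold once $\Lambda$ is large enough, depending on $m$ and $\kappa$.

Let $T$ be the first $k$ with $\alpha_k>2\alpha_*$. Then (5) holds for all $k<T$. Write
$$s_k=\log\tilde y^k,\qquad \nu^k=\nu(\tilde y^k),\qquad \Delta_k=s_k-s_{k+1}.$$
By Lemma 4.2, a step with stepsize $\alpha$ decreases $y$ by between $\frac12\alpha\nu^k\tilde y^k$ and $2\alpha\nu^k\tilde y^k$. The index of the next snapshot has mean $(m-1)/2$. Hence $0\le\Delta_k\le0.11$, and
$$\tfrac16\alpha_km\nu^k-O_*(\eta_k)\le\mathbb E_k\Delta_k,\qquad \Delta_k\le3\alpha_km\nu^k+O_*(\eta_k).\tag{17}$$

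*Step 1: the stepsize stays below $2\alpha_*$.* This is automatic if $2\alpha_*\ge D$, so assume otherwise. In $\mathcal C$ we have $1\le\tilde w^2/F_k\le2$. For $k<T$ and $\alpha_k\ge\alpha_*$, Lemma 4.3 and (17) give
$$\alpha_kH_k\ge\alpha_km\nu^k\,(c_1\alpha_*^3m^2\nu^k-8)\ge\mathbb E_k\big[\tfrac13c_1\alpha_*^3m^2\nu^k\Delta_k-48\Delta_k\big]-O_*(\eta_k).$$
We have $\alpha_*^3m^2=C_3^2/(200\nu_1)$. Also $\nu^k\ge\frac12\nu(e^s)$ for $s\in[s_{k+1},s_k]$. Therefore
$$\alpha_kH_k\ge\mathbb E_k\int_{s_{k+1}}^{s_k}\Gamma(s)\,ds-O_*(\eta_k),\qquad \Gamma(s)=\frac{c_1C_3^2}{1200}\,\frac{\nu(e^s)}{\nu_1}-48.$$

The mean $\bar\Gamma$ of $\Gamma$ over a period is at least $c_1C_3^2/4800-48$, which is nonnegative for large $C_3$. Let $U\ge0$ be a periodic function with $U'=\bar\Gamma-\Gamma$. Then
$$\alpha_kH_k\ge\mathbb E_kU(s_{k+1})-U(s_k)-O_*(\eta_k).\tag{18}$$

Let $W=\frac12(p-\alpha_*)_+^2$. Put $\psi_k=W'(\alpha_k)/\alpha_k$, with $\psi_k=0$ when $\alpha_k\le\alpha_*$, and define
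$$X_k=W(\alpha_k)+\eta_k\psi_kU(s_k).$$
Since $\psi_k$ is Lipschitz in $\alpha_k$, we have $\eta_{k+1}\psi_{k+1}\le\eta_k\psi_k+O_*(\eta_k^2)$. Since $U$ is bounded, (1) and (18) give
$$\mathbb E_kX_{k+1}\le X_k+O_*(\eta_k^2)\qquad(k<T).$$
Moreover, $X_0=0$ and $X_T\ge\alpha_*^2/2$. By (15), $\Pr(T<\infty)=O_*(\sum\eta_k^2)$.

*Step 2: progress is slow.* Work on $\{T=\infty\}$, and put $\epsilon=7\alpha_*m\nu_0$. After reducing $\bar\eta$ if needed, (17) gives $\Delta_k\le\epsilon$ whenever $\nu^k=\nu_0$.

The nonincreasing sequence $s_k$ enters each interval with curvature $\nu_0$ within $0.11$ of its upper end. Crossing that interval therefore takes at least $\Lambda/(8\epsilon)$ epochs. There is one such interval per period, so
$$s_0-s_K\le8\epsilon K+2\Lambda.$$
Since $F_K\ge\frac12\nu_0e^{2s_K}$, we conclude that $\overline\rho\le16\epsilon=448\,C_3\sqrt m/\kappa$. ∎

### C.6 Proof of Corollary 4.6

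For the upper bounds, apply Theorem 3.2 with $m=\min\{n,\lfloor c\kappa^2\rfloor\}$.

For the lower bounds, Theorem 4.5(i) gives a cost of order at least
$$(n+m)\max\{\kappa/m,\ (\kappa^2/m)^{1/3}\}\ge\max\{\kappa,\ n,\ (n\kappa)^{2/3}\},$$
where we used $m\le\kappa^2$ and $n+m\ge n^{2/3}m^{1/3}$. Theorem 4.5(ii) gives a cost of order at least
$$(n+m)\kappa/\sqrt m\ge\max\{n,\ \sqrt n\,\kappa\}.$$
This proves both lower bounds. ∎
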